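# Spectrum Allocation and User Scheduling with a Constant-Factor Guarantee for Few-Path Massive MIMO on Uniform Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Massive multiple-input multiple-output (MIMO) systems use linear receivers and rely on scheduling to control interference. This paper bounds the worst-case cost of that design when each user has at most $L$ paths at arbitrary angles. For independent Rayleigh path gains on a uniform linear or planar array, with the path powers of each user within a factor $\kappa$, let $\Lambda=\min\{L,\log_2\log_2(4\kappa L)\}$. For arbitrary fixed gains on a uniform linear array, let $\Lambda=L\log_2(2L)$. It is proved that every set of users has a subset whose minimum mean square error (MMSE) sum rate is an $\Omega(1/\Lambda)$ fraction of the sum capacity of the set less one nat per user. Under a total power constraint the additive term disappears. In particular, linear precoding attains an $\Omega(1/\Lambda)$ fraction of the downlink sum capacity of every such fixed channel. Given the path parameters, a randomized polynomial-time two-stage scheme approximates the best MMSE user selection and subcarrier allocation within $O(\Lambda)$. The constants are large, but independent of the array size, the number of users and the signal-to-noise ratio. On large arrays the capacity bounds have the optimal order for Rayleigh gains, and are optimal up to a factor $O(\log 2L)$ for fixed gains. They fail for non-uniform arrays even when $L=1$.

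**Keywords:** massive MIMO; spectrum allocation; user scheduling; linear receiver; sum capacity

## 1. Introduction

A massive MIMO base station (BS) normally separates its users with a linear receiver or precoder. Joint decoding and dirty paper coding (DPC) attain the sum capacity, but they are costly, and a good scheduler is expected to recover much of the difference. In millimeter wave systems this expectation needs proof. Users have few paths, may share scatterers, may lie closer in angle than the array resolves, and may differ widely in power.

The expectation has been confirmed for several random channel models. Yoo and Goldsmith showed that zero-forcing with user selection is asymptotically optimal for many independent Rayleigh users [1], and Kampeas et al. obtained an uplink counterpart [2]. Lee and Jindal computed the loss of linear precoding at high signal-to-noise ratio (SNR) [3]. Nam et al. derived capacity scaling laws for random sparse angular supports [4].

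Less is known for a given set of users. With $M$ antennas and $K$ users, Jindal and Goldsmith proved that DPC exceeds the best single-user rate by a factor of at most $\min\{M,K\}$ [5]. Submodularity of the sum capacity bounds the loss of linear receivers by a factor logarithmic in $K$, by an argument familiar from item pricing [6]. Prasad et al. gave constant-factor uplink schedulers for capacity-achieving receivers or for groups of bounded size [7,8]. Palhares and Studer recently proposed an optimization-based scheduler for linear receivers and evaluated it numerically [9]. To our knowledge, no earlier worst-case bound on the loss factor is independent of $M$, $K$ and the SNR, even for single-path channels.

Dou et al. studied a multi-path uplink with a uniform linear array (ULA), $F$ subcarriers and $U$ users per subcarrier [10]. Their scheme learns the $UF$ users of highest energy and spreads them over the subcarriers using statistical channel state information (CSI). Its aim is a high MMSE spectral efficiency, but its guarantee concerns energy, and the two can be far apart. If $U\ge2$ and the strongest users have single paths of equal fixed amplitude at one angle, they earn less than 2 nats per subcarrier. Slightly weaker users at orthogonal angles would earn about $U\ln\mathrm{SNR}$.

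This paper gives a guarantee for the spectral efficiency itself, assuming that the path parameters are known. Theorems 1 and 2 compare linear processing with the sum capacity. Theorem 3 gives a two-stage scheme, which first allocates subcarriers as if decoding were joint and then removes users. Theorem 4 gives lower bounds. The main new tool is a squaring property of uniform arrays. Steering vectors within distance $\varepsilon$ of an $r$-dimensional subspace lie within $O(\varepsilon^2)$ of a subspace of dimension $O(r)$. Unlike the Vandermonde estimates in [11,12], this needs no separation or cluster assumption. It is related in spirit to the singular value bounds of [13], and its proof compresses a tensor square, as in work on coherent states [14]. We also use ridge leverage score sampling [15], Gaussian range finding [16] and submodular local search [17].

## 2. Preliminaries

### 2.1. System Model

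Consider an uplink with $K$ single-antenna users, $F$ subcarriers and $M$ BS antennas. The steering vector of a ULA is $\mathbf a(\omega)=M^{-1/2}(e^{\mathrm i s\omega})_{s=1}^M$. For a uniform planar array (UPA), $s$ ranges over a rectangular grid of $M$ points and $s\omega$ is an inner product. On a given subcarrier, the noise has unit variance and user $k$ has the channel

$$\mathbf h_k=\sum_{l=1}^{L_k}\alpha_{k,l}\,\mathbf a(\omega_{k,l}),\qquad L_k\le L. \tag{1}$$

The angles are arbitrary and may coincide. Two models of the gains are considered.

* **Model F (fading; ULA or UPA).** Here $\alpha_{k,l}=\sqrt{p_{k,l}}\,g_{k,l}$ with $p_{k,l}>0$. The $g_{k,l}$ are independent and circularly symmetric, with $\mathbb E|g_{k,l}|^2=1$ and $\mathbb E|g_{k,l}|^4\le2$. We assume $p_{k,l}\le\kappa p_{k,l'}$ within each user, where $1\le\kappa\le\infty$. Put $\Lambda=\min\{L,\log_2\log_2(4\kappa L)\}$.
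* **Model D (deterministic; ULA).** The $\alpha_{k,l}$ are arbitrary complex numbers. Put $\Lambda=L\log_2(2L)$.

Model F includes Rayleigh gains, and hence the model of [10]. The scheduler knows the angles, together with the gain distributions in Model F or the gains in Model D. The receiver knows the channels of the scheduled users. The parameters may vary between subcarriers.

Write $\mathbf R_k=\mathbb E\,\mathbf h_k\mathbf h_k^H$ and $\mathbf A_S=\sum_{k\in S}\mathbf h_k\mathbf h_k^H$. The sum capacity and the MMSE sum rate of a set $S$, in nats, are

$$C(S)=\mathbb E\ln\det(\mathbf I+\mathbf A_S),\qquad R(S)=\sum_{k\in S}\mathbb E\ln(1+\gamma_k), \tag{2}$$

where $\gamma_k=\mathbf h_k^H(\mathbf I+\mathbf A_{S\setminus k})^{-1}\mathbf h_k$. The rate of user $k$ equals $C(S)-C(S\setminus k)$ and cannot increase when users are added. Thus $C$ is submodular and $R\le C$. The letter $c$ denotes an absolute constant that may change between occurrences. Table 1 collects the remaining notation.

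**Table 1.** Key notations.

| Notation | Meaning |
|---|---|
| $\mathbf Q_{\mathcal E}$ | Projector onto the orthogonal complement of the subspace $\mathcal E$ |
| $d_t(\mathbf A)$ | Soft count of the eigenvalues of $\mathbf A$ above $e^t$ |
| $N_S(t)$, $\pi_k(t)$ | Mean of $d_t(\mathbf A_S)$, and the share of user $k$ in it |
| $\mathcal T_k$ | Levels at which user $k$ may cause harmful interference |

### 2.2. The Description of the Sum Capacity by Noise Levels

For $\mathbf A\succeq0$ and $t\ge0$, let $d_t(\mathbf A)=\operatorname{tr}\mathbf A(\mathbf A+e^t\mathbf I)^{-1}$. This is monotone in $\mathbf A$, and $\mathbf A$ has at most $2d_t(\mathbf A)$ eigenvalues above $e^t$. For $\mathbf B\succeq0$,

$$d_t(\mathbf A)\le d_t(\mathbf A+\mathbf B)\le d_t(\mathbf B)+\operatorname{tr}\mathbf A(\mathbf B+e^t\mathbf I)^{-1}. \tag{3}$$

Taking $\mathbf B$ to be an ever larger multiple of the projector onto $\mathcal E$ gives

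$$d_t(\mathbf A)\le\dim\mathcal E+e^{-t}\operatorname{tr}\mathbf Q_{\mathcal E}\mathbf A. \tag{4}$$

For $k\in S$, define the nonincreasing functions $\pi_k(t)=\mathbb E\,\mathbf h_k^H(\mathbf A_S+e^t\mathbf I)^{-1}\mathbf h_k$ and $N(t)=N_S(t)=\sum_k\pi_k(t)=\mathbb E\,d_t(\mathbf A_S)$. Note that $\pi_k(0)=\mathbb E[\gamma_k/(1+\gamma_k)]$. Since $\int_0^\infty x(x+e^t)^{-1}dt=\ln(1+x)$, we have

$$C(S)=\int_0^\infty N(t)\,dt,\qquad N(0)\le R(S),\qquad \sum_{k\in Z}\pi_k(t)\le\mathbb E\,d_t(\mathbf A_Z)\quad(Z\subseteq S). \tag{5}$$

**Lemma 1.** *(a) Let $\mathbf G\succeq0$ be fixed, $\gamma=\mathbf h_k^H\mathbf G\mathbf h_k$ and $m=\operatorname{tr}\mathbf R_k\mathbf G$. Then*

$$\mathbb E\gamma^2\le2m^2,\qquad \mathbb E\frac{\gamma}{1+\gamma}\ge\frac{\min\{1,m\}}3,\qquad \mathbb E\ln(1+\gamma)\ge\frac12\ln(1+2m).$$

*(b) Let $S'$ contain each $k\in S$ independently with probability $q_k$. Let $\mathbf A'=\sum_{k\in S'}y_k\mathbf h'_k\mathbf h_k'^H$, where $y_k>0$ and the $\mathbf h_k'$ are independent copies of the channels. With $\mathbf G'=(\mathbf A'+e^t\mathbf I)^{-1}$,*

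$$N'(t):=\mathbb E\,d_t(\mathbf A')\ge\frac13\,\mathbb E\sum_{k\in S}q_k\min\{1,y_k\operatorname{tr}\mathbf R_k\mathbf G'\}.$$

**Proof.** In Model D, $\gamma=m$. In Model F, $\gamma=\mathbf g^H\mathbf B\mathbf g$ with $\mathbf B\succeq0$ and $\operatorname{tr}\mathbf B=m$, so $\mathbb E\gamma^2\le m^2+\operatorname{tr}\mathbf B^2\le2m^2$. The Cauchy–Schwarz inequality gives

$$\mathbb E\frac{\gamma}{1+\gamma}\ge \frac{m^2}{\mathbb E[\gamma(1+\gamma)]}\ge \frac m{1+2m}.$$

Applying this to $e^{-t}\mathbf G$ and integrating over $t\ge0$ completes (a). For (b), write $d_t(\mathbf A')$ as a sum over users and apply (a) to each user, conditionally on the others. The inverse formed without that user dominates $\mathbf G'$. □

## 3. Two-Stage Spectrum Allocation and User Scheduling Scheme

### 3.1. The Problem Formulation

An allocation $\mathcal S=(S_1,\dots,S_F)$ consists of disjoint sets of at most $U$ users, viewed also as a set of user–subcarrier pairs. Its values $C(\mathcal S)$ and $R(\mathcal S)$ are sums over subcarriers. Let $C^*$ and $R^*$ be their maxima. The aim is an allocation whose MMSE rate is comparable with both.

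The difficulty is that the integral in (5) can draw equally on many scales of $t$. A few users with high rates and many users with low rates must then share a subcarrier, and the many can drown out the few. We show that on a uniform array each user endangers only $O(\Lambda)$ scales.

### 3.2. A Squaring Property of Uniform Arrays

A combination $\mathbf h=\sum_l\alpha_l\mathbf a(\omega_l)$ extends to the sequence $h(s)=M^{-1/2}\sum_l\alpha_le^{\mathrm i s\omega_l}$, $s\in\mathbb Z$. With $\mu=\lceil M/2\rceil$, its Hankel matrix is

$$\mathbf H=\big[M^{-1/2}h(i+j-\mu)\big]_{i,j=1}^M=\sum_l\alpha_le^{-\mathrm i\mu\omega_l}\,\mathbf a(\omega_l)\mathbf a(\omega_l)^T.$$

For a UPA, the indices are pairs and $\mu$ is defined coordinatewise.

**Lemma 2.** *Let $c_0=2^{13}$. On any ULA or UPA, for every subspace $\mathcal E$ there is a subspace $\mathcal E'$ with $\dim\mathcal E'\le c_0\dim\mathcal E$ such that every combination $\mathbf h$ satisfies*

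$$\|\mathbf Q_{\mathcal E'}\mathbf h\|^2\le c_0\|\mathbf Q_{\mathcal E}\mathbf H\mathbf Q_{\mathcal E}^T\|_F^2. \tag{6}$$

*In particular, $\|\mathbf Q_{\mathcal E'}\mathbf a(\omega)\|^2\le c_0\|\mathbf Q_{\mathcal E}\mathbf a(\omega)\|^4$ for all $\omega$.*

**Proof.** Consider a ULA first. Put $u_i=\min\{i,M+1-i\}$, $w_i=u_i/\sum_ju_j$ and $v_s=\sum_{i+j=s}w_iw_j$. We claim that

$$Mw_i\le2,\qquad \sum_j\frac{w_iw_j}{v_{i+j}}\le32,\qquad Mv_s\ge\frac1{16}\quad(\mu<s\le\mu+M). \tag{7}$$

The first bound follows from $\sum_ju_j=\lfloor(M+1)^2/4\rfloor$. If $i+j=s\le M+1$, then $u_i,u_j\ge\min\{i,j\}$. By the Cauchy–Schwarz inequality,

$$\sum_{i+j=s}u_iu_j\ge\frac{\lfloor s^2/4\rfloor^2}{s-1}\ge\frac{s^3}{16}.$$

In the second bound, the terms with $i+j\le M+1$ therefore total at most $16\,i\sum_{j\ge1}(i+j)^{-2}\le16$. Reflection gives the same bound for the other terms. In the third bound, $\min\{s,2M+2-s\}\ge(M+1)/2$, so $v_s\ge1/(8(M+1))$. This proves (7).

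Define an isometry $J$ from $\mathbb C^{2M-1}$ into the $M\times M$ matrices by $(J\mathbf x)_{ij}=\sqrt{w_iw_j/v_{i+j}}\;x_{i+j}$. Let $\mathbf D=\operatorname{diag}(\sqrt{Mw_i})$ and $\tilde h_s=\sqrt{Mv_s}\,h(s-\mu)$. Then $J\tilde{\mathbf h}=\mathbf D\mathbf H\mathbf D$. By (7), $\mathbf h=\Sigma\tilde{\mathbf h}$ for a fixed linear map with $\|\Sigma\|^2\le16$.

Let $\mathbf P$ project onto $\mathbf D\mathcal E$, and put $\mathbf Q=\mathbf I-\mathbf P$. Define $0\preceq\mathbf B\preceq\mathbf I$ by

$$\mathbf x^H\mathbf B\mathbf x=\|\mathbf x\|^2-\|\mathbf Q(J\mathbf x)\mathbf Q^T\|_F^2 .$$

As $J\mathbf x$ is symmetric, this is at most $2\|\mathbf PJ\mathbf x\|_F^2$. For a coordinate vector $\mathbf x$, each column of $J\mathbf x$ has at most one nonzero entry. Hence

$$\operatorname{tr}\mathbf B\le2\sum_iP_{ii}\sum_j\frac{w_iw_j}{v_{i+j}}\le64\dim\mathcal E.$$

Let $\mathcal B$ be spanned by the eigenvectors of $\mathbf B$ with eigenvalues above $1/2$. Then $\dim\mathcal B\le128\dim\mathcal E$. Since $\mathbf Q\mathbf D=\mathbf Q\mathbf D\mathbf Q_{\mathcal E}$,

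$$\|\mathbf Q_{\mathcal B}\tilde{\mathbf h}\|^2\le2\|\mathbf Q\mathbf D\mathbf H\mathbf D\mathbf Q^T\|_F^2\le8\|\mathbf Q_{\mathcal E}\mathbf H\mathbf Q_{\mathcal E}^T\|_F^2.$$

Thus $\mathcal E'=\Sigma\mathcal B$ works with the constant 128. For a UPA, use products of the one-dimensional weights. The constants in (7) are squared, and the same argument gives $2^{12}$ for the dimension and $2^{13}$ in (6). □

A *level* is an integer $j\ge5$. It is *regular* for $S$ if $N(2^{j+i})\le(2/3)^iN(2^j)$ for all $i\ge0$.

**Lemma 3.** *There is an absolute constant $c_1$ such that each user has a set $\mathcal T_k$ of at most $c_1\Lambda$ levels, computed from its own paths, with the following property. Let $|S|=n$, let $j$ be regular for $S$, and put $t=2^j$. Then there are a deterministic subspace $\mathcal V$ and a set $X\subseteq S$ with*

$$\dim\mathcal V+|X|\le N(t)/16+ne^{-t}$$

*such that $\operatorname{tr}\mathbf Q_{\mathcal V}\mathbf R_k\le e^{t/4}$ whenever $k\in S\setminus X$ and $j\notin\mathcal T_k$.*

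**Proof.** For every $u\ge0$ there are a subspace $\mathcal E_u$ and a set $X_u$ with

$$\dim\mathcal E_u+|X_u|\le5N(u),\qquad \operatorname{tr}\mathbf Q_{\mathcal E_u}\mathbf R_k\le2e^u\quad(k\in S\setminus X_u). \tag{8}$$

To see this, let $\mathbf G=(\mathbf A_S+e^u\mathbf I)^{-1}$. Let $\mathcal E_u$ be the eigenspace of $\mathbf A_S$ above $e^u$, and let $X_u=\{k:\operatorname{tr}\mathbf R_k\mathbf G>1\}$. Then $\mathbf Q_{\mathcal E_u}\preceq2e^u\mathbf G$ and $\mathbb E\dim\mathcal E_u\le2N(u)$. Lemma 1(b) with $q_k=y_k=1$ gives $\mathbb E|X_u|\le3N(u)$. Some realization therefore satisfies (8).

*Model F.* Put $j$ in $\mathcal T_k$ if $2^j<8\ln L$, or if $2^{j-3}<\ln p_{k,l}<2^{j+85}$ for some $l$. Clearly $|\mathcal T_k|\le89L$. At most $\log_2\log_2(4\kappa L)$ levels have $2^j<16\ln(\kappa L)$. Every other member of $\mathcal T_k$ satisfies $2^{j-4}<\min_l\ln p_{k,l}<2^{j+85}$. Hence $|\mathcal T_k|\le90\Lambda$.

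For each $u=2^i$ with $i\ge j+84$, apply Lemma 2 three times to $\mathcal E_u$. Consider a path of a user outside $X_u$ with power $e^{2u}\le p\le e^{4u}$. By (8), the squared distance $\delta$ from its steering vector to $\mathcal E_u$ satisfies $c_0\delta\le2c_0e^{-u}\le e^{-u/2}$. Each application squares the bound on $c_0\delta$, so at the end $p\delta\le1$.

Let $\mathcal V$ be the sum of the resulting subspaces and $X$ the union of the $X_u$. By regularity,

$$\dim\mathcal V+|X|\le15c_0^3(2/3)^{84}N(t)\le N(t)/16.$$

If $k\notin X$ and $j\notin\mathcal T_k$, each path either has power at most $e^{t/8}$ or has just been covered. Therefore $\operatorname{tr}\mathbf Q_{\mathcal V}\mathbf R_k\le Le^{t/8}\le e^{t/4}$.

*Model D.* Paths may now cancel, so singular values replace path powers. Let $b=\lceil2\log_2(320c_0L)\rceil$. Let $\sigma$ range over the at most $L$ nonzero singular values of the Hankel matrix of $\mathbf h_k$. If $M<2L$, use only $\sigma=\|\mathbf h_k\|$ instead. Put $j$ in $\mathcal T_k$ if $2^j<100L^2$, or if $2^{j-3}<\ln\sigma^2<2^{j+b+2}$ for some $\sigma$. Then $|\mathcal T_k|\le cL\log_2(2L)$.

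We may assume $t\ge100L^2$. Put $u=2^bt$ and $\mathcal E=\mathcal E_u$. We will construct $\mathcal V$ of dimension at most $4c_0L\dim\mathcal E$ and add at most $ne^{-t}$ users to $X_u$. This suffices, because $20c_0L(2/3)^b\le1/16$.

Suppose $M<2L$. If $\mathcal E\ne0$, take $\mathcal V=\mathbb C^M$. If $\mathcal E=0$, take $\mathcal V=0$, since (8) and $j\notin\mathcal T_k$ force $\|\mathbf h_k\|^2\le e^{t/8}$.

Now suppose $M\ge2L$. Write $\mathbf x^{[s]}=(x(s+1),\dots,x(s+\mu))^T$ and

$$\mathbf Y(\mathbf x)=M^{-1/2}[\mathbf x^{[0]},\dots,\mathbf x^{[\mu-1]}].$$

This is a linear function of $\mathbf x\in\mathbb C^M$, and $\|\mathbf Y(\mathbf x)\|_F\le\|\mathbf x\|$. Let $\boldsymbol\Omega$ be a standard complex Gaussian $\mu\times2L$ matrix. Let $\mathcal F$ be spanned by the columns of all $\mathbf Y(\mathbf x)\boldsymbol\Omega$ with $\mathbf x\in\mathcal E$. Then $\dim\mathcal F\le2L\dim\mathcal E$.

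Fix $k\notin X_u$ and write $\mathbf h=\mathbf h_k$. The matrix $\mathbf Y(\mathbf h)$ has rank $r\le L$. If $\mathbf V$ holds its $r$ right singular vectors, then $\mathbf Y(\mathbf h)=\mathbf Y(\mathbf h)\boldsymbol\Omega(\mathbf V^H\boldsymbol\Omega)^\dagger\mathbf V^H$ almost surely. Hence

$$\|\mathbf Q_{\mathcal F}\mathbf Y(\mathbf h)\|_F\le\|\mathbf Y(\mathbf Q_{\mathcal E}\mathbf h)\boldsymbol\Omega\|_F\,\|(\mathbf V^H\boldsymbol\Omega)^\dagger\|_F.$$

The first factor has mean square at most $4Le^u$. By the inverse Wishart mean, the second has mean square $r/(2L-r)\le1$. By the Cauchy–Schwarz and Markov inequalities, some $\boldsymbol\Omega$ gives

$$\|\mathbf Q_{\mathcal F}\mathbf Y(\mathbf h_k)\|_F^2\le4Le^{u+2t} \tag{9}$$

for all but $ne^{-t}$ of these users. Add the exceptions to $X_u$ to form $X$, and let $k\notin X$.

We next use a crude Turán-type extrapolation. The vector function $\mathbf f(s)=\mathbf Q_{\mathcal F}\mathbf h^{[s]}$ is a sum of $L$ exponentials. With step $\ell=\lfloor\mu/L\rfloor\ge\mu/(2L)$, it obeys a recurrence of order $L$ whose characteristic roots have modulus one. The extreme coefficients have modulus one, and the moduli of all coefficients total at most $2^L$. Extending an interval of length at least $\mu$ by $\ell$ on either side thus multiplies $\sum\|\mathbf f(s)\|^2$ by at most $1+4^L$. At most $5L$ extensions give

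$$\sum_{s=-\mu}^{2\mu}\|\mathbf f(s)\|^2\le e^{9L^2}\sum_{s=0}^{\mu-1}\|\mathbf f(s)\|^2. \tag{10}$$

Column $i$ of $\mathbf H$ consists of the first $M$ entries of $M^{-1/2}(\mathbf h^{[i-\mu]};\mathbf h^{[i]})$. Let $\mathcal G$ be the truncation of $\mathcal F\oplus\mathcal F$ to $M$ coordinates. By (9) and (10),

$$\|\mathbf Q_{\mathcal G}\mathbf H\|_F^2\le8Le^{9L^2+u+2t}\le e^{2u}.$$

If $j\notin\mathcal T_k$, the singular value decomposition splits as $\mathbf H=\mathbf H_1+\mathbf H_2$, where $\|\mathbf H_1^\dagger\|\le e^{-2u}$ and $\|\mathbf H_2\|_F^2\le Le^{t/8}$. Since $\mathbf H_1=\mathbf H\mathbf H_1^\dagger\mathbf H$ and $\mathbf H$ is symmetric,

$$\|\mathbf Q_{\mathcal G}\mathbf H_1\mathbf Q_{\mathcal G}^T\|_F\le\|\mathbf Q_{\mathcal G}\mathbf H\|_F^2\,\|\mathbf H_1^\dagger\|\le1.$$

Take $\mathcal V=\mathcal G'$ from Lemma 2. Then $\|\mathbf Q_{\mathcal V}\mathbf h\|^2\le4c_0Le^{t/8}\le e^{t/4}$. □

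### 3.3. Level-Based User Scheduling Algorithm

Algorithm 1 protects a sparse random set of levels. A user is removed if it endangers a protected level above its own height.

**Algorithm 1: Level-based user scheduling**

**Input:** a set $S$ of users.

1. Put each level in $\mathcal J$ independently with probability $q=1/(4c_1\Lambda)$.
2. Independently for each $k\in S$, draw a height $\tau_k\ge0$ with $\Pr(\tau_k\ge t)=\pi_k(t)$ for $t>0$.
3. Mark each user independently with probability $1/16$.
4. Keep a marked user $k$ unless some $j\in\mathcal J\cap\mathcal T_k$ has $2^j>\tau_k$.

**Output:** the set $S'$ of kept users.

All draws are independent of the actual fading, and only levels in $\bigcup_k\mathcal T_k$ need to be drawn. To implement Step 2 for user $k$, simulate fresh channels and a uniform $\xi\in[0,1]$. Declare $\tau_k\ge t$ when $\mathbf h_k^H(\mathbf A_S+e^t\mathbf I)^{-1}\mathbf h_k\ge\xi$.

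**Theorem 1.** *In Models F and D, the output of Algorithm 1 satisfies*

$$C(S)\le32R(S)+c\Lambda\,\mathbb E R(S')+|S|. \tag{11}$$

*In particular, some subset of $S$ has MMSE sum rate at least $(C(S)-|S|)/(c\Lambda)$.*

**Proof.** Let $n=|S|$ and $N_j=N(2^j)$. Since $N(t)\le e^{-t}\sum_k\operatorname{tr}\mathbf R_k$, for each level $j$ some $j'\ge j$ maximizes $(3/2)^{j'}N_{j'}$. This $j'$ is regular, and $2^jN_j\le(3/4)^{j'-j}2^{j'}N_{j'}$. By (5),

$$C(S)\le32R(S)+4\sum_{j\text{ regular}}2^jN_j. \tag{12}$$

Fix a regular level $j$, put $t=2^j$, and condition on $j\in\mathcal J$. Take $\mathcal V$ and $X$ from Lemma 3. Enlarge $\mathcal V$ by the actual channels of the users in $X$ and of the marked users with $\tau_k\ge t$. The latter number $N_j/16$ on average. Every other kept user has $j\notin\mathcal T_k$, so its mean energy outside $\mathcal V$ is at most $e^{t/4}$. By (4),

$$\mathbb E\,d_{t/2}(\mathbf A_{S'})\le N_j/8+2ne^{-t/4}.$$

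Let $\mathcal W$ be the eigenspace of $\mathbf A_{S'}$ above $e^{t/2}$, and let $Z=\{k\in S:\operatorname{tr}\mathbf Q_{\mathcal W}\mathbf R_k\le e^{3t/4}\}$. For every fixed $\mathcal W$, (4) and (5) give $\sum_{k\in Z}\pi_k(t)\le\dim\mathcal W+ne^{-t/4}$. Hence

$$\mathbb E\sum_{k\in Z}\pi_k(t)\le N_j/4+5ne^{-t/4}. \tag{13}$$

Put $m_k=\operatorname{tr}\mathbf R_k(\mathbf I+\mathbf A_{S'\setminus k})^{-1}$. This inverse dominates $\mathbf Q_{\mathcal W}/(2e^{t/2})$, so $k\notin Z$ implies $2m_k\ge e^{t/4}$.

Let $Z'$ contain the users for which $\mathcal T_k$ meets $\mathcal J\setminus\{j\}$. Each user lies in $Z'$ with probability at most $1/4$. A user outside $Z'$ is kept whenever it is marked and $\tau_k\ge t$. Given $\mathcal J$, that event has probability $\pi_k(t)/16$ and is independent of $m_k$. Removing the conditioning on $j\in\mathcal J$ and using (13), we obtain

$$\begin{aligned}\sum_k\Pr(k\in S',\,2m_k\ge e^{t/4})&\ge\frac q{16}\sum_k\pi_k(t)\Pr(k\notin Z\cup Z'\mid j\in\mathcal J)\\&\ge\frac q{32}\big(N_j-10ne^{-t/4}\big).\end{aligned}$$

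Lemma 1(a) gives $\mathbb ER(S')\ge\frac12\mathbb E\sum_{k\in S'}\ln(1+2m_k)$. Also, $\ln(1+2m)\ge\frac18\sum_j2^j\,\mathbf 1\{2m\ge e^{2^j/4}\}$. Therefore

$$\mathbb ER(S')\ge\frac q{512}\sum_{j\text{ regular}}2^j\big(N_j-10ne^{-2^j/4}\big).$$

Substituting in (12) and using $40\sum_{j\ge5}2^je^{-2^j/4}<1$ proves (11). □

With fixed powers, some additive term is necessary. If $M=1$ and $n$ users have unit gains, then $C=\ln(1+n)$, while every subset has $R<1$.

The term disappears when power can be reassigned. Replace $\mathbf h_k$ by $\sqrt{x_k}\,\mathbf h_k$, which leaves $\Lambda$ unchanged. Let $C_P$ and $R_P$ be the maxima of (2) on one subcarrier, with no limit on the number of users, over $x_k\ge0$ with $\sum_kx_k\le P$.

**Theorem 2.** *In Models F and D, $C_P\le c\Lambda R_P$ for every $P>0$. Consequently, for every fixed $L$-path ULA downlink with perfect CSI and a total power constraint, linear precoding attains at least a fraction $1/(cL\log_2 2L)$ of the DPC sum capacity.*

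**Proof.** Let $\rho=P\max_k\operatorname{tr}\mathbf R_k$. Then $C_P\le\rho$, and serving one user gives $R_P\ge\frac12\ln(1+2\rho)$. This settles the case $\rho\le1$, so assume $\rho>1$ and hence $R_P\ge1/2$.

Absorb optimal powers $x_k$ into the channels and discard zero channels. Apply Lemma 1(b) with $q_k=\pi_k(0)$ and $y_k=1/q_k$. For fixed $\mathbf A'$, use (3) and (5) on the users with $\operatorname{tr}\mathbf R_k\mathbf G'\le q_k$, and use $\pi_k(t)\le q_k$ on the rest. This gives

$$N(t)\le d_t(\mathbf A')+\sum_k\min\{q_k,\operatorname{tr}\mathbf R_k\mathbf G'\}.$$

Taking expectations yields $N(t)\le4N'(t)$. The sampled system thus has mean capacity at least $C_P/4$.

Write its total power as $\zeta P$. Then $\mathbb E|S'|=N(0)\le R_P$, and

$$\mathbb E\big[\zeta|S'|\big]=\sum_k\frac{x_k}P\,\mathbb E\big[|S'|\ \big|\ k\in S'\big]\le1+N(0).$$

Dividing all powers by $\max\{1,\zeta\}$ restores feasibility and costs at most $\zeta|S'|$ in capacity. Theorem 1 now gives $C_P/4\le c\Lambda R_P+2R_P+1$, which proves the first claim.

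For the downlink we use uplink–downlink duality [18]. For a fixed channel, the DPC sum capacity equals $C_P$. Any rates attained by uplink linear receivers are also attained by linear precoding with the same total power. □

### 3.4. Spectrum Allocation Algorithm Based on Local Search

The next lemma allows a comparison with $R^*$ that has no additive term and needs no power control.

**Lemma 4.** *Every set $S$ satisfies $R(S)\le78N_S(0)+20\max_{S'\subseteq S}\big(C(S')-2|S'|\big)$.*

**Proof.** Apply Lemma 1(b) with $q_k=\pi_k(0)$ and $y_k=1$, independently of the actual channels. Fix $t\ge0$, and split the users with $\gamma_k>e^{2t}$ into three classes.

The first class has $\operatorname{tr}\mathbf R_k\mathbf G'>1$. Since $\Pr(\gamma_k>1)\le2q_k$, its mean size is at most $6N'(t)$.

The second class has $\operatorname{tr}\mathbf R_k\mathbf G'\le1$ and $\mathbf h_k^H\mathbf G'\mathbf h_k>e^t/4$. Condition on everything except $\mathbf h_k$, and let $m$ be the conditional mean of $\gamma_k$. By Markov's inequality, membership has probability at most

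$$\min\{4e^{-t},1,2m^2\}\le3e^{-t/2}\min\{1,m\}.$$

By Lemma 1(a), the mean size of this class is at most $9e^{-t/2}N(0)$.

Let $Z$ be the remaining class. Each member has $\mathbf h_k^H(\mathbf A_Z+e^{2t}\mathbf I)^{-1}\mathbf h_k\ge1/2$. By (3) with $\mathbf B=e^t\mathbf A'$,

$$|Z|/2\le d_{2t}(\mathbf A_Z)\le d_t(\mathbf A')+|Z|/4,$$

so $\mathbb E|Z|\le4N'(t)$.

Finally, $\ln(1+\gamma)\le2\gamma/(1+\gamma)+2\int_0^\infty\mathbf 1\{\gamma>e^{2t}\}\,dt$. Hence $R(S)\le38N(0)+20\,\mathbb EC(S')$. The claim follows from $\mathbb E|S'|=N(0)$. □

A *move* adds at most one user–subcarrier pair and deletes at most two, keeping the allocation feasible.

**Algorithm 2: Two-stage allocation and scheduling**

**Input:** the path parameters, $U$ and $F$.

1. Let $\rho$ be the largest $\operatorname{tr}\mathbf R_k$ over all pairs, and let $\mathcal S_1$ contain just one maximizing pair. Put $\beta=\frac12\ln(1+2\rho)$ and $\eta=\beta/K$.
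2. For $\lambda\in\{0,2\}$, run local search from the empty allocation. Obtain $\mathcal S_\lambda$, at which no move increases $C(\mathcal S)-\lambda|\mathcal S|$ by more than $\eta$.
3. Apply Algorithm 1 on each subcarrier of $\mathcal S_2$ to obtain $\mathcal S_3$.

**Output:** one of $\mathcal S_0,\dots,\mathcal S_3$, chosen uniformly at random.

**Theorem 3.** *In Models F and D, Algorithm 2 can be implemented with polynomially many channel simulations and standard scalar and matrix operations. Its output satisfies*

$$\mathbb ER(\mathcal S)\ge\frac{\max\{R^*,\;C^*-2UF\}}{c\Lambda}.$$

**Proof.** Let $\mathcal S=\mathcal S_\lambda$, and let $\mathcal O$ be any allocation. For $(k,f)\in\mathcal O\setminus\mathcal S$, put $\Delta_{k,f}=C(S_f\cup k)-C(S_f)$. Consider the move that adds $(k,f)$ and deletes any existing pair of user $k$. If $S_f$ is full, the move also deletes the image of $k$ under a fixed injection from $O_f\setminus S_f$ to $S_f\setminus O_f$.

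By submodularity and local optimality, $\Delta_{k,f}$ is at most $\lambda+\eta$ plus the MMSE rates of the deleted pairs. Each pair is deleted in at most two of these moves. Thus

$$\sum_{(k,f)\in\mathcal O\setminus\mathcal S}\Delta_{k,f}\le\lambda|\mathcal O|+\beta+2R(\mathcal S_\lambda). \tag{14}$$

Adding users can only lower each old $\pi_k(0)$, and a new user contributes at most $\Delta_{k,f}$ to $N(0)$. Hence $N_{O_f}(0)\le N_{O_f\cup S_f}(0)\le R(S_f)+\sum_k\Delta_{k,f}$. Similarly, $C(O_f)\le C(S_f)+\sum_k\Delta_{k,f}$. Using (14) with $\lambda=0$ and $\lambda=2$, respectively, gives

$$\sum_fN_{O_f}(0)\le3R(\mathcal S_0)+\beta,\qquad C(\mathcal O)-2|\mathcal O|\le C(\mathcal S_2)+2R(\mathcal S_2)+\beta. \tag{15}$$

Single deletions show that every rate in $\mathcal S_2$ is at least $2-\eta$, so $2|\mathcal S_2|\le R(\mathcal S_2)+\beta$. Also, $\beta\le R(\mathcal S_1)$ by Lemma 1. Combining (15), Lemma 4 and Theorem 1, we get

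$$\max\{R^*,C^*-2UF\}\le c\big[R(\mathcal S_0)+R(\mathcal S_1)+R(\mathcal S_2)+\Lambda\,\mathbb ER(\mathcal S_3)\big].$$

It remains to implement Step 2. A simulated log-determinant, summed over subcarriers, is at most

$$\sum_k\ln(1+\|\mathbf h_k\|^2)\le2\beta\sum_k\max\{1,\|\mathbf h_k\|^2/\rho\}.$$

Its root mean square is therefore at most $4K\beta$. By Chebyshev's inequality, polynomially many samples estimate the gain of a move within $\eta/4$, with any inverse-polynomial failure probability.

Accept a move if its estimated gain exceeds $\eta/2$. With accurate estimates each accepted move gains more than $\eta/4$. Since $C^*\le2K\beta$, the search then ends within $8K^2$ moves, and we stop it there in any case. A union bound makes all estimates accurate with probability at least $1/2$, which costs a factor of two. □

## 4. Worst-Case Results

The following examples show that the dependence on the paths and the uniformity of the array are both necessary. Here $R_n$ is the best MMSE rate under total power $n$, so it also bounds the rate of every subset of $n$ users at unit powers.

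**Theorem 4.** *Let $m\ge1$ and $n=2^m-1$. In each of the following settings there is a set $S$ of $n$ users with $C(S)-n\ge\frac{m-1}{7}R_n$:*

*(a) Model F with Rayleigh gains, $M\ge n$, and any $L,\kappa$ with $\Lambda\ge4m$;*

*(b) Model D with $M\ge n$ and $L=m$;*

*(c) fixed single-path channels on a suitable non-uniform linear array with $n$ antennas.*

**Proof.** Take a complete binary tree with $n$ nodes. Each node labels one user and one of $n$ orthonormal directions. Give a node $u$ of depth $d$ the weight $V_u=2^{-d}V$. A node counts as its own ancestor and descendant. User $k$ has the component $z_{uk}e^{V_u/2}$ in direction $u$ if $u$ is an ancestor of $k$, and zero otherwise.

Fix powers $x_k\le n$, omitting users with zero power. Let $\varphi(T)$ be the largest value of $\sum(V_u+\ln x_k)$ over partial matchings of users $k\in T$ to distinct ancestors $u$. Suppose that

$$|C(T)-\varphi(T)|\le\delta\quad\text{for all }T\text{ and all such powers}. \tag{16}$$

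At unit powers, matching each user to its own node gives $C(S)\ge mV-\delta$.

To bound the MMSE rates $r_k$, we use a discounting argument known from pricing [19]. Choose an inclusion-minimal $T\subseteq S$ maximizing $\varphi(T)-\frac12\sum_{k\in T}r_k$. By submodularity of $C$,

$$\sum_{k\notin T}r_k\le C(S)-C(T)\le\frac12\sum_{k\notin T}r_k+2\delta.$$

Thus the users outside $T$ earn at most $4\delta$. Each $k\in T$ has $r_k/2<\varphi(T)-\varphi(T\setminus k)$, so an optimal matching for $T$ uses all of $T$. Its matched nodes are closed under taking ancestors, since otherwise a user could move up.

For a matched node $u$, let $\nu(u)$ be the smallest weight of a matched descendant. If the user $k$ at $u$ is removed, the user at that descendant can replace it. Hence $r_k/2\le\nu(u)+\ln n$.

Let $\Gamma(u)$ be the sum of $\nu$ over the matched descendants of $u$. We claim that $\Gamma(u)+\nu(u)\le2V_u$. This is an equality if $u$ has no matched child. Otherwise, the left side is at most the sum of $\Gamma+\nu$ over the two matched children, where an only child is counted twice. The claim follows by induction. At the root it gives

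$$R_n\le4V+2n\ln n+4\delta.$$

It therefore suffices to arrange (16) with $2n\ln n+4\delta\le3V$ and $\delta+n\le V$.

(a) Use orthonormal Fourier steering vectors and independent standard complex Gaussian $z_{uk}$. The mean of $\det(\mathbf I+\mathbf A_T)$ is the sum of the exponentiated weights of at most $(m+1)^n$ matchings. Hence $C(T)\le\varphi(T)+n\ln(m+1)$.

For the lower bound, retain the minor of an optimal matching and expand it successively in the matched entries. Circular symmetry gives $\mathbb E\ln|az+b|^2\ge\ln|a|^2+\mathbb E\ln|z|^2\ge\ln|a|^2-\ln2$. Thus $\delta=n\ln(m+1)$ works, and $V=4^m\ln2$ meets both requirements.

If $\kappa\ge2^{4^m}$, this instance is admissible. Otherwise, $\Lambda\ge4m$ implies $L\ge m2^{4^m}$. In that case, replace each path of integer power $e^{V_u}$ by that many unit-power paths at the same angle. The channel law is unchanged.

(b) Use the same directions and fixed generic $z_{uk}$, so that a minor is nonzero exactly when its pattern contains a perfect matching. The Cauchy–Binet formula gives (16) with $\delta$ independent of $V$. Take $V$ large.

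(c) Index the antennas by the nodes. Place the root antenna at 0 and the others at rationally independent positions. By Kronecker's theorem, their phases approximate any prescribed values as $\omega$ varies. Rescaling the array makes any finite set of such $\omega$ correspond to physical angles.

Up to an arbitrarily small error, user $k$ can therefore have the channel $e^{V/2}(e^{\mathrm i\phi_{uk}})_u$. Choose $\phi_{uk}=z_{uk}e^{(V_u-V)/2}$, with generic real $z_{uk}$, at the non-root ancestors of $k$. Choose $\phi_{uk}=0$ elsewhere.

Subtracting the root entry from the other entries is a fixed invertible map. This map and the small error change each $C(T)$ by an amount bounded independently of $V$. The entries at non-root ancestors become $e^{V_u/2}(\mathrm iz_{uk}+o(1))$ as $V\to\infty$, and the entries at non-ancestors vanish. The root row is constant, which does not affect genericity because columns can be rescaled. The argument of (b) now applies. □

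## 5. Conclusions

This paper has shown that, on a uniform array, the worst-case factor between the sum capacity and the best linear sum rate is bounded in terms of the paths of a single user. Under a total power constraint, the worst case over array sizes is $\Theta(\min\{L,\log_2\log_2(4\kappa L)\})$ for Rayleigh gains. For arbitrary fixed gains on a ULA it lies between $\Omega(L)$ and $O(L\log2L)$. A non-uniform array can lose a factor $\Omega(\log M)$ with one path per user. The two-stage scheme gives an $O(\Lambda)$ approximation for joint user scheduling and subcarrier allocation.

The constants have not been optimized. The one in (11) is close to $10^6$ in Model F, so the results are scaling laws rather than performance estimates for a particular system. They assume known path parameters and do not charge for pilots. Future work includes finding sharp constants, removing the logarithm in Model D, extending that model to planar arrays, and learning the parameters online.

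## Abbreviations

| Abbreviation | Meaning |
|---|---|
| BS | base station |
| CSI | channel state information |
| DPC | dirty paper coding |
| MIMO | multiple-input multiple-output |
| MMSE | minimum mean square error |
| SNR | signal-to-noise ratio |
| ULA, UPA | uniform linear array, uniform planar array |
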